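# Bayesian Optimisation with an Unknown Length Scale Matrix: Orientation Is Free up to Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimisation (BO) needs to know how quickly the objective varies in each direction. Ziomek et al. (2024) gave regret bounds for one unknown length scale and left the anisotropic case open. We study the case where the whole length scale matrix is unknown, including its axes. Let $V$ be the product of the inverse length scales and $\kappa$ the ratio of the longest to the shortest. With the RBF kernel, an oracle that knows the matrix has regret about $\sqrt{VT}$. We prove that, given only bounds on $V$ and $\kappa$, the minimax regret at long horizons is
$$\sqrt{VT}\;\kappa^{\max\{0,\,d-3\}/4}$$
up to a factor $T^{o(1)}$. Unknown orientation therefore costs nothing in the exponent in dimension $d\le3$, and has an unavoidable polynomial cost from $d=4$ onwards. For Matérn kernels we attain the oracle exponent whenever $d\le3$. For smoothness $\nu<4$ and an interior maximiser, we attain it in every dimension. The upper bounds come from a new mean–variance inequality for the maximum of a random smooth function.

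## 1 Introduction

BO maximises a black-box function with the help of a Gaussian Process (GP) surrogate, whose length scales decide how far each observation is extrapolated. Values that are too long can hide the optimum, and values that are too short waste evaluations. Berkenkamp et al. [1] obtained sublinear regret by shrinking the length scales over time. Ziomek, Adachi and Osborne [2] came much closer to an oracle by balancing several candidate values, but only for isotropic kernels.

Real objectives often vary quickly along a few combinations of their inputs and slowly along others. If those directions are the coordinate axes, a grid of $O(\log^dT)$ candidates suffices. If they are unknown, even one short direction requires about $\kappa^{d-1}$ candidates, and black-box aggregation pays at least the square root of that number. An isotropic model with the shortest length scale pays the same factor. We ask how much of this cost belongs to the problem itself.

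The answer depends on curvature. Suppose the good points lie near a sphere, so that querying elsewhere is expensive. A ridge of width $1/\kappa$ that crosses the sphere covers about a $1/\kappa$ fraction of it. A tangent ridge covers a fraction $\kappa^{-(d-1)/2}$, which is smaller exactly when $d>3$. We show that no objective is harder than this example. Our contributions are as follows.

- We give an algorithm for unknown length scale matrices. For $d\le3$, a bound on the single number $V$ lets it attain the oracle exponent for RBF and all Matérn kernels.
- For the RBF kernel and $d\ge4$, we prove matching upper and lower bounds. The price of unknown orientation is $\kappa^{(d-3)/4}$.
- For Matérn kernels with $\nu<4$, including the usual $\nu=5/2$, we remove this price in every dimension when the maximiser is interior.

## 2 Problem Statement and Preliminaries

Fix $d\ge2$, the domain $\mathcal X=[0,1]^d$ and a horizon $T$. A query $x_t$ returns $y_t$, which is $f(x_t)$ plus conditionally 1-sub-Gaussian noise. Lower bounds use standard Gaussian noise. The regret is $R_T=\sum_{t\le T}(f^\star-f(x_t))$, where $f^\star=\max f$.

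Let $k$ be the RBF kernel $e^{-|x-x'|^2}$ or a Matérn kernel of known smoothness $\nu$. For a symmetric matrix $A\succeq I$, put $k_A(x,x')=k(Ax,Ax')$ and write $\|\cdot\|_A$ for its RKHS norm. The length scales are the inverse eigenvalues of $A$. We assume $\|f\|_A\le1$ for an unknown $A$, and define
$$V(A)=\det A,\qquad \kappa(A)=\|A\|\,\|A^{-1}\|,\qquad N(A)=V(A)\,\kappa(A)^s,\qquad s=\max\{0,\tfrac{d-3}2\}.$$

When $A$ is known and $V=V(A)\le T$, the minimax regret is, up to logarithms,
$$R^\star(T)=\sqrt{VT}\quad\text{(RBF)},\qquad R^\star(T)=V^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\quad\text{(Matérn)}.$$
Indeed, the problem is isotropic on $A\mathcal X$, which has volume $V$ and is covered by $O(V)$ unit cubes. The information gain $\gamma_T$ is subadditive over these cubes, so the $\tilde O(\sqrt{T\gamma_T})$ algorithms [3, 4] give the upper bounds. The bump construction of [5], with $V$ times as many bumps, gives the lower bounds.

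Fix $\delta>0$. The symbol $\lesssim$ and the constants $c,C$ depend only on $d,\nu,\delta$. Write $f(x)=\tilde f(Ax)$ with $\tilde f$ in the unit ball of $k$ on $\mathbb R^d$. For the RBF kernel, each derivative of $\tilde f$ is bounded by a constant depending on its order. For a Matérn kernel, let $\tilde f_\Omega$ retain the frequencies below $\Omega\ge1$. Cauchy–Schwarz in the Fourier domain gives
$$|\tilde f-\tilde f_\Omega|\lesssim\Omega^{-\nu},\qquad|\partial^\alpha\tilde f_\Omega|\lesssim\Omega^{|\alpha|},\qquad|\partial^\alpha\tilde f_\Omega|\lesssim\Omega^{|\alpha|-\nu}\ \text{ if }|\alpha|>\nu.\tag{1}$$

**Definition 2.1.** A continuous $f:\mathcal X\to[-1,1]$ is *$(A,\epsilon)$-smooth* if $|f(x)-\tilde g(Ax)|\le C\epsilon$ on $\mathcal X$ for some $\tilde g$ with $\|\tilde g\|_{C^r(\mathbb R^d)}\le CT$. The order $r=r(d,\delta)$ is fixed in Appendix B.

These functions form a convex set. Put $\Omega_\epsilon=1$ for RBF and $\Omega_\epsilon=\epsilon^{-1/\nu}$ for Matérn. Then $\|f\|_A\le1$ implies that $f$ is $(\Omega_\epsilon A,\epsilon)$-smooth.

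## 3 Mean–Variance Balancing

One base learner will handle all matrices of a given complexity together. This is possible because of the following inequality, our main technical result, proven in Appendices B–D.

**Proposition 3.1.** Let $1\le N\le T$ and $1/T\le\epsilon\le1$. Let $(f,A)$ be a random pair with finitely many values, such that $N(A)\le N$ and $f$ is $(A,\epsilon)$-smooth. Then
$$\mathbb E\max_xf(x)\ \le\ \max_x\Big\{\mathbb Ef(x)+\frac N\epsilon\operatorname{Var}f(x)\Big\}+CT^\delta\epsilon .$$

In words, every belief admits a query whose regret is paid for by what it reveals. Fix an exploration budget $G\in[\sqrt T,T]$. Let $\mathcal C_\epsilon$ be the union of the unit balls of all $k_A$ with $\Omega_\epsilon^dN(A)\le G\epsilon$. These classes shrink as $\epsilon$ decreases. Appendix A converts the inequality into a learner.

**Lemma 3.2.** For each $\epsilon\in[G/T,1]$ there is a learner $\mathsf L_\epsilon$ whose expected regret over $n_\epsilon=\lceil G/\epsilon\rceil$ rounds is at most $KG$ on $\mathcal C_\epsilon$, where $K=CT^\delta$.

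Let $G_0=C\sqrt{T\log T}$ and $H=2KG+G_0$.

> **Algorithm 1 (Mean–Variance Balancing).**
> 1. Set the benchmark $b=-1$ and take any point as the incumbent.
> 2. For $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon\ge G/T$, repeat the following $\lceil2\log_2T\rceil$ times.
>    - Run a fresh copy of $\mathsf L_\epsilon$. Abort it once the sum of $b-y_t$ over the run exceeds $H$.
>    - If it finishes with average observation $\bar y>b+G_0/n_\epsilon$, set $b=\bar y-G_0/n_\epsilon$. The incumbent becomes the uniform distribution on its queries.
> 3. Sample from the incumbent in all remaining rounds.

The algorithm stops whenever round $T$ is reached. It visits the richest class first, so that each later learner is checked against a benchmark that is already accurate.

## 4 Regret Bounds and Proof Sketch

**Theorem 4.1.** Simultaneously for all $A\succeq I$ and all $\|f\|_A\le1$, Algorithm 1 satisfies
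$$\mathbb ER_T\lesssim T^\delta\Big(G+\frac{TN(A)}G\Big)\ \ \text{(RBF)},\qquad \mathbb ER_T\lesssim T^\delta\Big(G+T\Big(\frac{N(A)}G\Big)^{\frac\nu{\nu+d}}\Big)\ \ \text{(Matérn)}.$$

*Proof (sketch).* The work lies in Proposition 3.1. Let $\beta$ be the maximum on its right-hand side. The variance of $f(x)$ is small wherever its mean is close to $\beta$, and we must show that no peak can hide in that region.

We cover the region by semialgebraic pieces and refine them repeatedly. On each piece, a bounded number of reference matrices controls the covering numbers of all the others. We then move along the directions in which some reference function is smooth. If these moves reach only a small part of the piece, we cut along the reachable sets at almost no cost. If they reach a large part, all plausible functions are close in mean square to a single smooth function. A curvature estimate makes this approximation pointwise, at the cost $\kappa^s$. The approximation then defines the next, smaller region. Appendices A–D give the details. ∎

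**Theorem 4.2.** Consider a Matérn kernel with $\nu<4\le d$, and objectives with a maximiser in $[\frac14,\frac34]^d$. With suitable base learners, Theorem 4.1 holds with $V(A)$ in place of $N(A)$ and a power of $\log T$ in place of $T^\delta$.

**Theorem 4.3.** Consider the RBF kernel with $d\ge3$ and $T\ge3$. For $L\ge4\pi\sqrt{\log T}$, $\kappa\ge1$ and a unit vector $n$, put $A_n=L(I+(\kappa-1)nn^\top)$ and $N=N(A_n)=L^d\kappa^{(d-1)/2}$. Let $N^5\le G\le T$. If an algorithm has $\mathbb ER_T\le G$ on the unit ball of $k_{LI}$, then for some $n$ and some $\|f\|_{A_n}\le1$,
$$\mathbb ER_T\ \ge\ \frac{c\,TN}{G\,(\log T)^{d/2}}.$$

These two theorems are proven in Appendices E and F.

**Optimality.** For $d\le3$ we have $N(A)=V(A)$. Given a bound $V$, the choice $G=R^\star(T)$ yields regret $T^\delta R^\star(T)$ for either kernel. Theorem 4.2 gives the oracle rate in the same way. For the RBF kernel we obtain the exact exponent in every dimension.

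**Corollary 4.4.** Let $0\le b<a\le1$. If $d\ge4$, assume also $a+sb\le1/9$. The minimax regret over the RBF unit balls with $V(A)\le T^a$ and $\kappa(A)\le T^b$ is
$$T^{\frac{1+a}2+\frac b4\max\{0,\,d-3\}+o(1)}.$$

*Proof.* Take $N=T^{a+sb}$ and $G=\sqrt{TN}$. Theorem 4.1 gives the upper bound. The lower bound is the oracle's for $d\le3$. For $d\ge4$, an algorithm either has regret above $G$ for $k_{LI}$ with $L=T^{(a-b)/d}$, or Theorem 4.3 applies. ∎

| Regret bound divided by $R^\star(T)$ | $d\le3$ | $d\ge4$ |
|---|---|---|
| RBF, isotropic model or grid of orientations | $\kappa^{(d-1)/2}$ or more | $\kappa^{(d-1)/2}$ or more |
| RBF, this paper | $1$ | $\kappa^{(d-3)/4}$, optimal |
| Matérn, this paper | $1$ | $1$ for $\nu<4$ and an interior maximiser |

*Table 1: The price of one unknown short direction, ignoring factors $T^{o(1)}$.*

**Extension to unknown norm.** Definition 2.1 allows derivatives of size $T$. The RBF bound of Theorem 4.1 therefore holds, with the same proof, for the larger classes $\{\|f\|_A\le T,\ |f|\le1\}$.

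## 5 Related Work

The closest works are [1, 2]. Algorithm 1 combines the elimination of underperforming learners [6] with Hadiji's idea of visiting the richest class first [7]. Trade-offs governed by an exploration budget are known for unknown smoothness [7, 8, 9]. Kassraie et al. [10] obtain logarithmic dependence on the number of linear models under an eigenvalue condition, with regret of order $T^{3/4}$. Unknown directions have been studied through subspace recovery [11] and fitted Mahalanobis kernels [12]. We know of no earlier sharp rate for unknown orientation.

Lemma 3.2 uses the information ratio [13] and minimax duality [14]. A related treatment of unions of convex classes appears in [15]. Lower bounds that make informative actions expensive appear in [16], and tangent slabs are the Knapp example of harmonic analysis. Our reachable sets adapt ideas of [17, 18], and our reference matrices form a barycentric spanner [19].

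## 6 Conclusions

We determined the cost of an unknown length scale matrix for the RBF kernel and found a threshold between dimensions three and four. For the Matérn kernels in common use, an interior maximiser removes the cost in every dimension.

The results have limitations. The base learners come from a minimax argument and are not computationally efficient. The constants grow quickly with $d$ and $1/\delta$, so Theorem 4.1 settles exponents but not logarithmic factors. For $d\ge4$, the exact rate remains open at short horizons for RBF, and for Matérn kernels with $\nu\ge4$ or a maximiser near the boundary.

## A Proofs of Lemma 3.2 and Theorem 4.1

*Proof of Lemma 3.2.* The matrices admitted in $\mathcal C_\epsilon$ have $\|A\|\le\det A\le T$. A maximal 1-separated set of them therefore has size polynomial in $T$. If $\|A-A'\|\le1$, then $AA'^{-1}$ and its inverse have norm at most 2. So each $f\in\mathcal C_\epsilon$ is $(\Omega_\epsilon A',\epsilon)$-smooth for some net point $A'(f)$.

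By the derivative bounds of Section 2, there is a grid of polynomial size such that rounding to it changes every $f\in\mathcal C_\epsilon$ by at most $T^{-3}$. Let $\hat x(f)$ be a best grid point. The label $\ell=(A'(f),\hat x(f))$ takes polynomially many values.

Clip each observation to $[-M,M]$, where $M=C\sqrt{\log T}$, and round it randomly to a sign $Y_t$. The conditional mean of $Y_t$ is within $T^{-3}$ of $f(x_t)/M$. By coupling, we may assume equality at a cost $O(1)$ in regret. There are now finitely many deterministic policies on the grid. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior.

At round $t$, condition on the history and put $f_\ell=\mathbb E[f\mid\ell]$. By convexity, $f_\ell$ is $(\Omega_\epsilon A',\epsilon)$-smooth. Also $\mathbb Ef(\hat x)=\mathbb Ef_\ell(\hat x)\le\mathbb E\max f_\ell$. Query the grid point $x_t$ maximising $\mathbb Ef(x)+G\operatorname{Var}f_\ell(x)$. Proposition 3.1 with $N=G\epsilon$ bounds its expected regret by $G\operatorname{Var}f_\ell(x_t)+CT^\delta\epsilon$.

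Pinsker's inequality gives $\operatorname{Var}f_\ell(x_t)\le2M^2I_t(\ell;Y_t)$. The expected mutual informations sum to at most the entropy of $\ell$, which is $O(\log T)$. The total regret is $\lesssim G\log^2T+T^\delta\epsilon n_\epsilon$. ∎

*Proof of Theorem 4.1.* With probability at least $1-1/T$, the noise summed over any interval has magnitude at most $G_0$. On this event, $b$ never exceeds the mean value of the incumbent. Moreover, a run lasting $n$ rounds has regret at most $n(f^\star-b)+H+G_0+2$.

If $N(A)>G$, the theorem is trivial. Otherwise let $\epsilon_0$ be the smallest value in step 2 with $\Omega_{\epsilon_0}^dN(A)\le G\epsilon_0$. For $\epsilon\ge\epsilon_0$, each copy of $\mathsf L_\epsilon$, if allowed to finish, has regret at most $2KG$ with probability at least $1/2$. Such a copy is not aborted, and it leaves $f^\star-b\le2H\epsilon/G$. With probability $1-O(1/T)$, every completed level $\epsilon\ge\epsilon_0$ contains one.

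Hence each run at these levels costs $O(H)$. Each later run costs $O(H)$ plus $2H\epsilon_0/G$ per round, and step 3 costs $2H\epsilon_0/G$ per round in expectation. So $\mathbb ER_T\lesssim H\log^2T+TH\epsilon_0/G$. Finally, $\epsilon_0\lesssim G/T+N(A)/G$ for RBF, and $\epsilon_0\lesssim G/T+(N(A)/G)^{\nu/(\nu+d)}$ for Matérn. ∎

## B Auxiliary Geometric Lemmas

Fix a small $\zeta=\zeta(d,\delta)>0$. Put $C_0=3d+3$ and $r=\lceil(4d+5)/\zeta^3\rceil$. We may assume that $T$ is large. In exponents, $O(\cdot)$ depends on $d$ only.

Call a set or map *tame* if it is semialgebraic, with the number and degrees of its defining polynomials bounded independently of $T$. The coefficients are arbitrary. Write $|S|$ for volume and $\operatorname{cov}(S)$ for the least number of closed unit cubes covering $S$. We use the following standard facts, whose constants depend only on the complexity bound.

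**(T1)** [20] Tameness is preserved by Boolean operations, projections, closures, derivatives and taking connected components in families. Tame maps have tame sections. The boundary of a tame subset of $\mathbb R^d$ has dimension below $d$. Tame sets have boundedly many components, and tame functions of one variable have boundedly many monotone pieces.

**(T2)** (Yomdin–Gromov; [21, Theorem 1]) A tame subset of $[0,1]^d$ of dimension at most $j$ is the union of the images of boundedly many tame maps on $(0,1)^j$ with bounded $C^{r+1}$ norm.

**(T3)** [22, Chapters 3 and 5] Let $S$ be bounded and tame. If $\dim S\le j$, its Hausdorff measure satisfies $\mathcal H^j(S)\lesssim\operatorname{cov}(S)$. Conversely, $\operatorname{cov}(S)\lesssim\sup_{j,\pi}\mathcal H^j(\pi S)$, over orthogonal projections $\pi$ of rank $j\ge0$. If $S\subset[0,1]^d$ has dimension below $d$, its $\rho$-neighbourhood has volume $\lesssim\rho$.

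**Lemma B.1.** Every finite family of invertible matrices has a subfamily $A_1,\dots,A_q$, with $q\le4^d$, such that $\operatorname{cov}(AS)\lesssim\sum_i\operatorname{cov}(A_iS)$ for every member $A$ and every bounded tame $S$.

*Proof.* Associate with each matrix the vector of all its minors. Among these vectors, choose a basis of their span with maximal volume. By Cramer's rule, $\wedge^jA=\sum_ic_i\wedge^jA_i$ for all $j$, with $|c_i|\le1$.

Given $\pi$ of rank $j\ge1$, take a tame $S'\subset S$ that $\pi A$ maps bijectively onto $\pi AS$. Then $\dim S'\le j$, and the area formula gives
$$\mathcal H^j(\pi AS)\le\mathcal H^j(AS')\le\sum_i\mathcal H^j(A_iS')\lesssim\sum_i\operatorname{cov}(A_iS).$$
Apply (T3). ∎

The next lemma is the source of the exponent $s$. Write $Q_k=[-1,1]^k$.

**Lemma B.2.** Let $\psi:Q_k\to\mathbb R^d$ satisfy $\psi(0)=0$, and let $v,\Lambda\ge1$. Suppose that, in $C^r$ norm, the entries of $D\psi$ are $\lesssim\Lambda$ and its minors of all sizes are $\lesssim v$. Then there is an injective $\Xi:Q_k\to Q_k$ with
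$$\Xi(0)=0,\qquad\|\Xi\|_{C^r}+\|\psi\circ\Xi\|_{C^r}\lesssim1,\qquad|\det D\Xi|\gtrsim v^{-1}\Lambda^{-\max\{0,k-2\}/2}.$$
If $k=d$ and $\psi(y)=\psi_0(y_1,\dots,y_{d-1})+y_db$ for a vector $b$, the last bound improves to $v^{-1}\Lambda^{-s}$.

*Proof.* We may assume that the hypotheses hold with constant 1. Since entries are minors, we may also assume $\Lambda\le v$. Use induction on $k$, and let $a$ be the largest magnitude of an entry of $D\psi(0)$. If $a\le\sqrt\Lambda$, take $\Xi(y)=\Lambda^{-1/2}y$.

Otherwise, reorder the coordinates so that $|\partial_1\psi_1(0)|=a$. Put $\sigma=a/\Lambda\le1$ and $\Lambda'=\sigma^2\Lambda\ge1$. The derivative of $\psi(\sigma\,\cdot)$ has $C^r$ norm $\lesssim\Lambda'$, and its first entry at the origin is $\pm\Lambda'$. So the map $y\mapsto(\psi_1(\sigma y)/\Lambda',y_2,\dots,y_k)$ has an inverse $\Upsilon$ on $cQ_k$, with bounded $C^{r+1}$ norm and Jacobian of order 1.

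The map $\hat\psi(z)=\psi(\sigma\Upsilon(z))$ has first component $\Lambda'z_1$. Put $\psi'(z')=\hat\psi(0,cz')$, so the entries of $D\psi'$ are $\lesssim\Lambda'$. A nonzero $j$-minor of $D\psi'$, multiplied by $\Lambda'$, is a constant times a $(j+1)$-minor of $D\hat\psi$. By Cauchy–Binet, the latter has $C^r$ norm $\lesssim\sigma^2v$. Hence the minors of $D\psi'$ are $\lesssim v/\Lambda$.

Let $\Xi'$ be given by induction (it is absent if $k=1$), and set
$$\Xi(y_1,y')=\sigma\Upsilon\big(cy_1/\Lambda',\,c\,\Xi'(y')\big).$$
Since $\|\partial_1\hat\psi\|_{C^r}\lesssim\Lambda'$, the difference $\psi\circ\Xi-\psi'\circ\Xi'$ is bounded in $C^r$. For $k=1$ the Jacobian is of order $1/a\ge1/v$. For $k\ge2$ it is
$$\gtrsim\frac{\sigma^k}{\Lambda'}\cdot\frac\Lambda v\,\Lambda'^{-(k-2)/2}=v^{-1}\Lambda^{-(k-2)/2}.$$

For the final claim, rotate the target so that $b=|b|e_1$. If $|b|\le1$, apply the first part to $\psi_0$ and leave $y_d$ unchanged. Otherwise, let $\psi'$ be $\psi_0$ with its first component divided by $|b|$. Each minor of $D\psi'$, multiplied by $|b|$, is up to sign a minor of $D\psi$. Apply the first part with $v/|b|$ to get $\Xi'$, and shrink its argument by a constant so that $|\psi'\circ\Xi'|\le1/2$. Then take
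$$\Xi(y',y_d)=\big(\Xi'(y'),\ y_d/(2|b|)-\psi'_1(\Xi'(y'))\big).$$
The first component of $\psi\circ\Xi$ is $y_d/2$, and the factors $|b|$ cancel in the Jacobian. ∎

## C The Refinement Lemma

**Lemma C.1.** Every closed tame $Z\subset\mathcal X$ with $|Z|\ge T^{-C_0}$ carries a probability measure $\mu_Z$ with the following property.

Let $\mathcal G$ be a finite nonempty family of pairs $(f,A)$ such that $f$ is $(A,\epsilon)$-smooth, $\det A\le T$ and $\operatorname{diam}(AZ)\lesssim\kappa$, where $\kappa\ge1$ and $1/T\le\epsilon\le1$. Suppose that $\|f-f'\|_{L^2(\mu_Z)}\le\xi$ throughout $\mathcal G$. Put $v(S)=\max_{\mathcal G}\operatorname{cov}(AS)$ and $v=v(Z)$. Then, except for volume $\lesssim T^{-C_0}$, the set $Z$ is covered by tame subsets $Z'$ of three kinds:

- **(a)** sets with $|Z'|\lesssim T^{-\zeta^2}|Z|$, for which $\sum v(Z')\le T^{O(\zeta^3)}v$;
- **(b)** sets with $|Z'|\lesssim T^{-\zeta}|Z|$, for which $\sum v(Z')\le T^{O(\zeta^2)}v$;
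- **(c)** sets for which $\sum v(Z')\le T^{O(\zeta)}v$, each carrying a tame function $p$ such that all $f$ in $\mathcal G$ satisfy $\sup_{Z'}|f-p|\le T^{O(\zeta)}(\xi\sqrt{v\kappa^s}+\epsilon)$.

*Proof.* **Step 1: charts.** Each line parallel to $e_d$ meets $Z$ in boundedly many intervals. Discard those shorter than $T^{-C_0}$. An interval of length in $(\ell,2\ell]$, with $\ell$ dyadic, is the union of its initial and final subintervals of length $\ell$. So the rest of $Z$ is a union of $O(\log T)$ sets $\Sigma+[0,\ell]e_d$, with $\Sigma$ tame of dimension below $d$.

Parametrise each $\Sigma$ by (T2), split the parameter cube into cubes of side about $T^{-\zeta^3}$, and rescale. Up to a null set, this covers the rest of $Z$ by $T^{O(\zeta^3)}$ tame charts
$$\phi:U=(0,1)^d\to Z,\qquad\phi(u)=\phi_0(u_1,\dots,u_{d-1})+\ell u_de_d,\qquad|\partial^\alpha D\phi|\lesssim T^{-\zeta^3|\alpha|}\quad(|\alpha|\le r).$$
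Let $\mu_Z$ be the average of the images of Lebesgue measure under these charts. From now on we work in one chart.

By the choice of $r$, every minor $m$ of $D\phi$ or $AD\phi$ is within $T^{-C_0}$, in $C^r$ norm, of a polynomial of degree below $r$. Hence $\|m\|_{C^r}\lesssim\|m\|_{L^1}+T^{-C_0}$. Regular values of tame maps between spaces of equal dimension have boundedly many preimages. The area formula on coordinate slices therefore gives, in $C^r$ norm,
$$\det D\phi\lesssim|Z|,\qquad\text{minors of }AD\phi\lesssim v,\qquad\text{entries of }AD\phi\lesssim\kappa.\tag{2}$$

For $(f,A)\in\mathcal G$, write $g(u)=\tilde g(A\phi(u))$, with $\tilde g$ from Definition 2.1. Call a function *small* if it is the sum of one with $L^2$ norm at most $T^{O(\zeta^3)}\xi$ and one with supremum $\lesssim\epsilon$. All differences $g-g'$ are small.

**Step 2: moves.** Choose references $(f_i,A_i)\in\mathcal G$ by Lemma B.1, and put $\Psi_i(u)=(u,A_i\phi(u))\in\mathbb R^{2d}$. At each $u$, select the $d$ components of $\Psi_i$ with the largest absolute Jacobian determinant, breaking ties in a fixed order. Call them $z_i$. By Cramer's rule, the matrix $B_i=D\Psi_i(Dz_i)^{-1}$ has entries in $[-1,1]$.

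Let $\rho=T^{-\zeta^2}$. Let $\mathcal B$ consist of $\partial U$, the points where some selection is not locally constant, and the points where an entry of some $\partial^\alpha B_i$ exceeds $\rho^{-|\alpha|}$ in magnitude, for some $|\alpha|\le r$.

We claim $|\mathcal B|\lesssim\rho$. Consider the part of an axis-parallel line where the bounds up to order $j$ hold. There, each derivative of order $j$ has variation $\lesssim\rho^{-j}$, by (T1). So its derivative along the line exceeds $\rho^{-j-1}$ on length $\lesssim\rho$. Summing over $j$ and integrating over lines proves the claim.

By (T3), the $\rho$-neighbourhood $\mathcal B'$ of $\mathcal B$ also has volume $\lesssim\rho$. By (2), $\phi(\mathcal B'\cap U)$ is a set of kind (a).

The top $d$ rows of $B_i$ have as columns the coordinate fields $\partial/\partial z_{ij}$. A *move* follows one of the fields $Y=\rho^2\partial/\partial z_{ij}$ for a time in $[-1,1]$. Moves are reversible. They are tame, because a flow line is a component of the preimage of a segment under $z_i$.

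Near a point $u_0\notin\mathcal B'$, use the coordinates $(u-u_0)/\rho$. In them, $Y$ is $\rho$ times a field of bounded $C^r$ norm. So every composition $\Gamma(t,u)=e^{t_nY_n}\cdots e^{t_1Y_1}u$ of bounded length is defined for $|u-u_0|\le\rho/2$. It satisfies
$$\det\partial_u\Gamma\asymp1,\qquad|\partial_t^\alpha\partial_u^\gamma\Gamma|\lesssim\rho^{1+|\alpha|-|\gamma|}\quad(1\le|\alpha|+|\gamma|\le r).\tag{3}$$
Along a move of reference $i$, the velocity of $\Psi_i$ is $\rho^2$ times a column of $B_i$. Therefore
$$|\partial_t^r\,g_i(e^{tY}u)|\lesssim T\rho^r\le1/T.\tag{4}$$

Let $\mathcal R_n(u)$ be the set reached from $u$ in at most $n$ moves. Using the $d$ fields of reference $i$ once each reaches a set $\mathcal Q_i(u)\subset\mathcal R_d(u)$, which $z_i$ maps onto a cube of side $2\rho^2$. By (2), $|\mathcal Q_i(u)|\gtrsim\rho^{2d}/v$, which exceeds $T^{-2}$ because $v\lesssim T$. On $\mathcal Q_i(u)$, the map $A_i\phi$ varies by less than $1/2$.

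By pigeonholing, each $u\in U\setminus\mathcal B'$ has an index $n=3^jd$, with $j\le2/\zeta^2$, such that
$$|\mathcal R_{3n}(u)|\le\rho^{-1}|\mathcal R_n(u)|.\tag{5}$$
Let $n_*$ be three times the largest possible index. Call $u$ *confined* if $|\mathcal R_{n_*}(u)|\le T^{-\zeta}$, and *free* otherwise.

**Step 3: confined points.** For each $n$, take a maximal family of confined points $u_l$ of index $n$ whose sets $\mathcal R_n(u_l)$ are disjoint. The sets $\mathcal R_{2n}(u_l)$ cover all confined points of that index. Their images $Z_l$ under $\phi$ have volume $\lesssim T^{-\zeta}|Z|$, by (2).

Points of $\mathcal R_{2n}(u_l)$ whose images under $A_i\phi$ are 1-separated have disjoint sets $\mathcal Q_i$, all inside $\mathcal R_{3n}(u_l)$. By (5),
$$\operatorname{cov}(A_iZ_l)\lesssim v\rho^{-2d-1}|\mathcal R_n(u_l)|.$$
Sum over $l$ and apply Lemma B.1. The sets $Z_l$ are of kind (b).

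**Step 4: free points.** Let $u_0$ be free. For some composition $\Gamma$ of $n=n_*$ moves, the image of $t\mapsto\Gamma(t,u_0)$ has volume $\gtrsim T^{-\zeta}$. A tame section of this map has image of bounded $\mathcal H^d$ measure, by (T3). By the area formula, some $d\times d$ minor $m=\det\partial_{t_J}\Gamma$ has $\sup_t|m(t,u_0)|\gtrsim T^{-\zeta}$.

By (3), $m(\cdot,u_0)$ is within $1/T$ of a polynomial of bounded degree, and $|\partial_um|\lesssim1$. So $|m|\gtrsim T^{-\zeta}$ whenever $|u-u_0|\le T^{-2\zeta}$ and $t$ lies in a certain box $I_1\times\dots\times I_n$ of constant side.

Choose weights $\chi_l$, compactly supported inside $I_l$ and of bounded $C^r$ norm, such that $\int\chi_l\pi=\pi(0)$ for all polynomials $\pi$ of degree below $r$. Define
$$P_lF(u)=\int\chi_l(t)F(e^{tY_l}u)\,dt,\qquad P=P_1\cdots P_n.$$
By (3), these operators are bounded on $L^2$ and on $L^\infty$, from a ball about $u_0$ to one whose radius is smaller by $O(\rho^2)$. If $Y_l$ belongs to reference $i$, then (4) shows that
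$$P_lg_1-g_1=P_l(g_1-g_i)+(P_lg_i-g_i)+(g_i-g_1)$$
is small. By telescoping, $Pg_1-g$ is small on the ball of radius $\rho/4$, for every member of $\mathcal G$.

Next we show that $Pg_1(u)=\int\prod_l\chi_l(t_l)\,g_1(\Gamma(t,u))\,dt$ is smooth. On the box,
$$\partial_u(g_1\circ\Gamma)=\partial_{t_J}(g_1\circ\Gamma)\,(\partial_{t_J}\Gamma)^{-1}\partial_u\Gamma .$$
By (3) and the bound on $m$, the derivatives of order $j$ of the matrix factor are $\lesssim T^{\zeta+2\zeta j}$. Integrate by parts in $t_J$ after each differentiation. Since $|g_1|\lesssim1$, this gives $|\partial^\alpha Pg_1|\lesssim T^{3\zeta|\alpha|}$ for $|\alpha|<r$.

Put $\omega=T^{-4\zeta}$. On $u_0+2\omega Q_d$, the function $Pg_1$ is within $1/T$ of a Taylor polynomial $p$ of degree below $r$. So $g-p$ is small there for every member of $\mathcal G$.

Now fix any member $(f,A)$ and any $u\in u_0+\omega Q_d$. By (2), the last part of Lemma B.2 applies to $\psi(y)=A\phi(u+\omega y)-A\phi(u)$, with $\Lambda=\kappa$. The function $F(y)=(g-p)(u+\omega\Xi(y))$ has $C^r$ norm $\lesssim T$. On $T^{-\zeta}Q_d$ it is therefore within $1/T$ of a polynomial of degree below $r$. Equivalence of norms for polynomials and the Jacobian bound for $\Xi$ give
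$$|F(0)|\lesssim\operatorname*{avg}_{T^{-\zeta}Q_d}|F|+1/T\le T^{O(\zeta)}\big(\xi\sqrt{v\kappa^s}+\epsilon\big).$$

Cover the free points by $T^{O(\zeta)}$ cubes $u_0+\omega Q_d$ with free centres. On the image of each cube, compose $p$ with a tame section of $\phi$ taking values in that cube. These images are of kind (c). Summing over the charts completes the proof. ∎

## D Proof of Proposition 3.1

Put $\lambda=N/\epsilon$, $\bar f=\mathbb Ef$, $\beta=\max_x\{\bar f(x)+\lambda\operatorname{Var}f(x)\}$ and $w=\beta-\bar f$. The claim is trivial if $\beta>1$. Otherwise
$$0\le w\le2,\qquad\operatorname{Var}f(x)\le w(x)/\lambda.\tag{6}$$
Fix $t\ge1$ and put $n_0=\lceil\log_2(1/\zeta)\rceil$. We build a forest of closed tame pieces. Each piece has a family $\mathcal G$ of outcomes and a *level* $h$, such that on the piece
$$w\le h\quad\text{and}\quad f\le\beta+h\ \text{ for all }f\text{ in }\mathcal G.\tag{7}$$

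**Roots and weights.** Sort the outcomes into $O(\log^2T)$ types, according to the powers of two $L,\kappa$ with $L\le\lambda_{\min}(A)<2L$ and $\kappa\le\kappa(A)<2\kappa$. The roots of a type are the $L^d$ cubes of side $1/L$. Each has level 2 and all outcomes of that type. They satisfy $\operatorname{diam}(AZ)\lesssim\kappa$ and $\operatorname{cov}(AZ)\lesssim\det A/L^d$.

Give a piece the weight $W_Z=\kappa^sv(Z)\ge1$, computed from the family it inherits. The roots have total weight $\lesssim N\log^2T$.

Children will come from Lemma C.1. We drop pieces of volume below $T^{-C_0}$, and we stop a branch after $n_0$ steps of kind (c). For large $T$, steps of kinds (a) and (b) shrink the volume by at least $T^{\zeta^2/2}$ and $T^{\zeta/2}$. A branch therefore has $O(\zeta^{-2})$ steps of kind (a) and $O(\zeta^{-1})$ of kind (b). In particular the depth is bounded, so all pieces remain tame.

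Multiply the weight bounds of Lemma C.1 along each of the boundedly many sequences of kinds. The total weight of the forest is at most
$$W=T^{O(\zeta n_0)}N\le T^2,$$
whichever outcomes are removed along the way.

**Processing a piece.** At a piece $Z$ of level $h$, set $\xi^2=4tWh/(\lambda W_Z)$. Remove the outcomes with $\|f-\bar f\|_{L^2(\mu_Z)}>\xi/2$. By (6) and Markov's inequality, they have probability at most $W_Z/(tW)$. If the remaining family also has probability at most $W_Z/(tW)$, remove it and stop. Over the whole forest, the removed outcomes have probability at most $2/t$.

Otherwise apply Lemma C.1. The closures of the sets of kinds (a) and (b) become children of level $h$. On a set of kind (c), all remaining outcomes satisfy $|f-p|\le e$, where
$$e=T^{O(\zeta)}\big(\xi\sqrt{W_Z}+\epsilon\big)\ge\xi .$$
At each fixed $x\in Z$, Chebyshev's inequality gives $|f(x)-\bar f(x)|\le\xi/2$ except with probability $W_Z/(tW)$. So some remaining outcome satisfies this, and hence $|\bar f-p|\le2e$ on the whole set.

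Where $p<\beta-e$, every remaining outcome is below $\beta$, and we discard that part. The closure of the rest satisfies (7) at level $3e$ and becomes a child.

There is an $h_*=T^{O(\zeta n_0)}t\epsilon\ge\epsilon$ such that $3e\le\sqrt{h_*h}$ whenever $h\ge h_*$. We may assume $h_*<2$, since (8) below is otherwise trivial. Assign the new child the level $\sqrt{h_*h}$. After $n_0$ such steps, the level is $h_*(2/h_*)^{2^{-n_0}}\le(2T)^\zeta h_*$.

**Conclusion.** An outcome that is never removed satisfies $f\le\beta+(2T)^\zeta h_*$ outside a set of volume $\lesssim WT^{-C_0}\le T^{-3d-1}$. It is also within $C\epsilon$ of a function with Lipschitz constant $\lesssim T^2$. So it is within $C\epsilon$ of its maximum on a set of volume $\gtrsim T^{-3d}$. Therefore
$$\mathbb P\big(\max f>\beta+T^{O(\zeta n_0)}t\epsilon\big)\le2/t\qquad(t\ge1).\tag{8}$$
Since $\max f-\beta\le2$, integration gives $\mathbb E\max f\le\beta+T^{O(\zeta n_0)}\epsilon\log T$. Finally, $\zeta n_0\to0$ as $\zeta\to0$, so a small $\zeta$ proves the claim. ∎

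## E Proof of Theorem 4.2

Let $\mathcal X'=[\frac14,\frac34]^d$. Define $\mathcal C_\epsilon$ by $V(A)\epsilon^{-d/\nu}\le N:=G\epsilon$, keeping only functions with a maximiser in $\mathcal X'$. In Appendix A, take $\hat x\in\mathcal X'$. It then suffices to prove
$$\mathbb E\max_{\mathcal X'}f\le\beta+\epsilon\,\mathrm{polylog}(T),$$
with $\beta$ and $w$ as in (6) and $\lambda=G$. Each outcome satisfies (1), since these bounds survive averaging and passing to a net point. Because $d>\nu$, we have $N\ge1/\epsilon$. So (6) gives $\operatorname{Var}f\le2\epsilon^2$ everywhere. Fix $t\ge1$.

**Step 1: a common ellipsoid.** Put $E_A=\{y:|Ay|\le1\}$ and consider the convex hull of these ellipsoids over all outcomes. While its volume can be halved by removing outcomes of probability at most $1/t$, remove them. This happens $O(\log T)$ times. If any outcomes remain, let $E$ be the smallest ellipsoid containing the final hull. After any further removal of probability at most $1/t$, the hull still contains $cE$.

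**Step 2: the mean is locally cubic.** Let $x\in[\frac18,\frac78]^d$, and let $a$ be at most a small constant. Except with probability $1/t$, the mean square of $f-\bar f$ on $x+CaE$ is at most $2t\epsilon^2$. Among the remaining outcomes with this property, choose vectors $v_i\in E_{A_i}$ maximising $|\det(v_1,\dots,v_d)|$. The parallelepiped $\Pi=\sum_i[-v_i,v_i]$ satisfies $cE\subset\Pi\subset dE$.

By (1) with $\Omega=1/a$, each $f_i$ is within $Ca^\nu$ of a cubic on every segment of $x+(a/c)\Pi$ parallel to $v_i$. Apply to $\bar f$ the $d$ commuting orthogonal projections onto functions that are cubic along these directions. This gives a polynomial $p_{x,a}$ of degree at most $3d$, whose root mean square distance from $\bar f$ on $x+aE$ is $\lesssim a^\nu+t\epsilon$.

By equivalence of norms, $|p_{x,a}-p_{x,2a}|\lesssim a^\nu+t\epsilon$ on $x+aE$. We sum over dyadic scales, as in Campanato's characterisation of Hölder spaces. Let $a_0=c\epsilon^{1/\nu}$. Since $\nu<4$, the terms of $p_{x,a_0}$ of degree at least four, expanded about $x$, are bounded on $x+a_0E$ by a constant times
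$$a_0^4+\sum_{a\ge a_0}(a^\nu+t\epsilon)(a_0/a)^4\lesssim t\epsilon .$$
For $y\in x+\frac12a_0E$, compare $p_{x,a_0}$ with $p_{y,a_0/2}$. Then descend $O(\log T)$ scales, until $\bar f$ varies by at most $\epsilon$. This gives $|\bar f(y)-p_{x,a_0}(y)|\lesssim t\epsilon\log T$.

Put $E_0=a_0E/20$ and $e=Ct\epsilon\log T$. Cover $\mathcal X'$ by $n\asymp1/|E_0|$ cells $x+E_0$. On each $x+10E_0$, we now have a cubic $P$ with $0\le w\le P\le w+e$.

**Step 3: convex sublevel sets.** Use coordinates in which $E_0$ is the unit ball. For each of the $O(\log T)$ relevant levels $h=e,2e,4e,\dots$, choose a point $x_0$ of the cell with $P(x_0)\le h$, if there is one. Let $Q$ be the quadratic part of $P$ at $x_0$. Then
$$P(x_0+y)+P(x_0-y)=2P(x_0)+2Q(y).$$
So, for $|y|\le8$, we have $Q(y)\ge-h$ and $P(x_0+y)\le2h+2Q(y)$. The set $D=\{|y|\le2:\ Q(y)+h|y|^2\le Ch\}$ is therefore symmetric and convex, and $w\lesssim h$ on $x_0+2D$.

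Every point $x_0+y$ of the cell with $P\le h$ lies in $x_0+D$. Indeed, the cubic $\tau\mapsto P(x_0+\tau y)$ is nonnegative on $[-4,4]$ and is at most $h$ at $0$ and $1$. A nonnegative cubic with two interior zeros vanishes identically, so by compactness its coefficients are $\lesssim h$.

**Step 4: a pointwise bound.** For every cell and level, remove the outcomes for which the mean square of $f-\bar f$ on $x_0+2D$ exceeds $tnh/G$. By (6), the total probability removed, including Step 1, is $\lesssim(\log T)/t$.

Take a surviving $(f,A)$, a point $x\in\mathcal X'$, and the least level $h$ with $P(x)\le h$. Put $E'=a_0E_A/20\subset E_0$. The set $D$ is covered by $\lesssim|E_0|/|E'|\lesssim N/n$ translates of $E'$. By the Brunn–Minkowski inequality, the centred translate has the largest intersection with $D$. So $|D\cap E'|\gtrsim(n/N)|D|$.

On $x+(D\cap E')\subset x_0+2D$, the function $f-\bar f$ is within $Ce$ of a cubic. Hence
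$$|f(x)-\bar f(x)|\lesssim e+\sqrt{(N/n)\,tnh/G}=e+\sqrt{t\epsilon h}.$$
Since $w(x)\ge h/2-2e$, we obtain $f(x)-\beta\lesssim e$. Integrating over $t$ finishes the proof. ∎

## F Proof of Theorem 4.3

**Geometry.** Let $q(y)=\sum_i\sin^2y_i-\frac14$. Its zero set consists of one oval around each point of $\pi\mathbb Z^d$, and distinct ovals are more than 2 apart. The gradient of $q$ does not vanish on them, so $|q(y)|\gtrsim\operatorname{dist}(y,\{q=0\})$.

On $[-\frac\pi6,\frac\pi6]^d$ we have $\nabla^2q\succeq I$, and on the ovals $|\nabla q|\le1$. So, for $y,y'$ on one oval, the outer unit normal satisfies
$$\langle n(y),y-y'\rangle\ge|y-y'|^2/2.\tag{9}$$

Put $m=L/\sqrt{\log T}$ and use the coordinates $y=mx$. The domain contains about $m^d$ whole ovals, and at least two. Fix a point $z_0$ on one of them. On each of the others, choose about $\kappa^{(d-1)/2}$ points $z$ that are $\kappa^{-1/2}$-separated in the $y$ coordinates. Their total number is $M\asymp N/(\log T)^{d/2}$. Write $A_z=A_{n(mz)}$.

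With $\eta=c_1(L^d\kappa)^{-1/2}$ and $\epsilon=c_2M/G$, define
$$f_0(x)=-\eta\,e^{-|x|^2}q(mx)^2+\epsilon\,k_{LI}(x,z_0),\qquad f_z=f_0+2\epsilon\,k_{A_z}(\cdot,z).$$

**Norms.** On $\mathbb R^d$,
$$\|F\|_A^2=C\det A\int|\hat F(\omega)|^2e^{|A^{-1}\omega|^2/4}\,d\omega .$$
The Fourier transform of $e^{-|x|^2}q(mx)^2$ is a fixed finite combination of functions $e^{-|\omega-\omega_j|^2/4}$ with $|\omega_j|\lesssim L$. For $A\succeq LI$, its norm is thus $\lesssim\sqrt{\det A}$. The same formula gives $\|k_{LI}(\cdot,z_0)\|_{A_z}\le\sqrt\kappa$. For small $c_1,c_2$, all of $\|f_0\|_{LI}$, $\|f_0\|_{A_z}$ and $\|f_z\|_{A_z}$ are therefore at most 1.

**Information costs regret.** The maximum of $f_0$ is $\epsilon$. Put $\Delta=\epsilon-f_0$, $S(x)=\sum_zk_{A_z}(x,z)^2$ and $\mathcal U=\{|x-z_0|\le1/L\}$. We claim that
$$\epsilon S(x)\lesssim\Delta(x)+1/T\qquad(x\in\mathcal X).\tag{10}$$
Each point $z$ with $|x-z|\ge1/m$ contributes at most $T^{-2}$ to $S$. This proves (10) on $\mathcal U$. Outside $\mathcal U$ we have $\Delta\ge\epsilon/2$, and there are two cases.

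- If $mx$ is within $1/\kappa$ of a point $y'$ on an oval, then (9) gives $|A_z(x-z)|\ge\kappa|y'-mz|^2/2-1$ for the points $z$ of that oval. Their separation implies $S(x)\lesssim1$.
- Otherwise $\Delta(x)\gtrsim\eta/\kappa^2\gtrsim N^{-5/2}$, while $\epsilon S(x)\le\epsilon M\lesssim N^{-3}$.

This proves (10).

**Change of measure.** Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the history under $f_0$ and $f_z$. The algorithm has regret at most $G$ on $f_0$, so (10) gives
$$\frac1M\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\frac{2\epsilon^2}M\,\mathbb E_0\sum_tS(x_t)\lesssim\frac{\epsilon(G+1)}M\lesssim c_2 .$$
For small $c_2$, some $\mathbb P_z$ is within total variation $1/2$ of $\mathbb P_0$.

If fewer than half the queries fall in $\mathcal U$, the regret on $f_0$ is at least $\epsilon T/4$. Otherwise the regret on $f_z$ is at least $\epsilon T/4$, because $f_z(z)\ge2\epsilon$ and $f_z\le3\epsilon/2$ on $\mathcal U$. So one of $f_0,f_z$ has expected regret at least $\epsilon T/16$. Both lie in the unit ball of $k_{A_z}$, and $\epsilon T\asymp TN/(G(\log T)^{d/2})$. ∎
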